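\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prof}[1]{{\boldsymbol{#1}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\reach}{\rightsquigarrow}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Graph Aggregation without Unanimity and Groundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph aggregation rule merges the graphs reported by finitely many agents, on a common finite set of vertices, into one graph. The Dictatorship Theorem of Endriss and Grandi gives sufficient conditions on a graph property under which every unanimous, grounded, and edgewise independent rule that preserves it is dictatorial on nonreflexive edges. We strengthen this theorem in two ways. First, unanimity and groundedness can both be replaced by non-imposition, which asks only that no edge on which the agents can disagree is decided in advance. The only new rules are dictatorships inverted on a fixed set of edges. The same replacement works for every property that forces dictatorship or oligarchy under the original axioms, so it also strengthens the characterisation of impossibility domains by Dokow and Holzman. Second, for properties invariant under renaming the vertices, we give an explicit necessary and sufficient condition. For instance, on five or more vertices, such a property of irreflexive graphs with at least two members escapes dictatorship exactly when it is closed under intersection, union, or threefold symmetric difference, or merely prescribes a set of permitted out-degrees or a set of permitted in-degrees.
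\end{abstract}

\section{Introduction}

Imagine a panel whose members each draw a directed graph on the same vertices, and which has to issue one graph on behalf of them all. The graphs might be rankings of candidates, clusterings of a dataset, or attack relations between arguments. In each case the individual graphs share a property that the collective graph should inherit. Endriss and Grandi~\cite{EG} asked when this can be achieved by an \emph{Arrovian} rule. Such a rule decides each edge separately (independence), accepts edges that everyone accepts (unanimity), and rejects edges that everyone rejects (groundedness). Their Dictatorship Theorem, modelled on Arrow's Theorem~\cite{Arrow}, says that for a contagious, implicative, and disjunctive property every Arrovian rule is dictatorial on nonreflexive edges. Their Oligarchy Theorem is a companion result that does not require disjunctiveness.

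In this paper we answer two questions raised by these theorems. The first is whether unanimity and groundedness are needed. We replace them by \emph{non-imposition}: every edge on which agents can disagree is sometimes accepted and sometimes rejected. The usual proofs break down under this axiom, because they rely on unanimous agreement to hold some edges fixed while others vary. Our approach is to compose a rule with itself along a tree of committees. We show that for each number of agents there is a single tree that turns \emph{every} non-imposed independent rule into an Arrovian one. Known theorems then apply to the composed rule, and their conclusions can be traced back to the original rule.

This gives our main result, the Transfer Theorem (Theorem~\ref{thm:transfer}). Take any graph property for which all Arrovian rules, with any finite number of agents, are dictatorial. Then all non-imposed independent rules are dictatorial, up to inverting a fixed set of edges. If all Arrovian rules are oligarchic, then these inverted dictatorships are again the only possible addition. We also describe all independent rules, without even assuming non-imposition, in terms of Arrovian ones (Theorem~\ref{thm:representation}).

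The second question, posed in the conclusion of~\cite{EG}, is exactly which types of graphs force dictatorship. We settle it for all properties that are invariant under renaming the vertices (Theorem~\ref{thm:classification}). On five or more vertices, one only has to check closure under at most $24$ explicit rules. For reflexive or irreflexive graphs five checks suffice, and we also determine when oligarchy is forced.

Our work continues two lines of research. The study of aggregation without unanimity goes back to Wilson~\cite{Wilson} for preferences. It has been carried out for linear orders by Mossel~\cite{Mossel}, for truth-functional agendas by Dokow and Holzman~\cite{DH09}, and for classifications and equivalence relations by Cailloux et al.~\cite{CHOS} and Filmus~\cite{FilmusClass}. The closest general results are due to Filmus~\cite{Filmus,FilmusPromise}. He determines all independent rules for binary domains that are invariant under all permutations of the issues. He also removes unanimity for any nondegenerate impossibility domain in which every one-agent rule is either a bijection or fixes enough issues to guarantee consistency by itself \cite[Theorem~1.7]{Filmus}. That hypothesis already fails for linear orders on four vertices, where a rule can move one vertex to the top and keep the rest of the order. We need no such hypothesis, although, unlike that theorem, we treat only two-valued issues. In universal algebra, David and Zhuk~\cite{DZ} describe the non-constant part of multi-sorted Boolean clones by canonical relations. Our proofs do not use their description.

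The second line characterises impossibility under unanimity. General criteria are due to Nehring and Puppe~\cite{NP}, Dietrich and List~\cite{DL}, and Dokow and Holzman~\cite{DH10}. Possibility is known to be witnessed by majority, by parity, or by a two-agent rule that may treat each issue differently~\cite{SX,KKL}. We build on these methods, and use the symmetry of a graph property to reduce the witnesses to a list whose length does not grow with the number of vertices. Symmetric classes of choice functions have been studied in a similar spirit~\cite{Shelah,Poliakov}.

The paper proceeds as follows. Section~\ref{sec:framework} sets up the framework, and Section~\ref{sec:impossibility} removes unanimity and groundedness. Section~\ref{sec:invariant} contains the characterisation results. Section~\ref{sec:applications} gives applications, and Section~\ref{sec:conclusion} concludes.

\section{The Framework}\label{sec:framework}

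This section recalls the model of~\cite{EG} and introduces the axiom that will replace unanimity and groundedness.

\subsection{Notation and Terminology}

Let $V$ be a finite set of vertices. A \emph{graph} is a set of edges $E\subseteq V\times V$. Edges $(x,x)$ are \emph{loops}, and $R$ denotes the set of all other edges, the \emph{nonreflexive} ones. Symmetric difference is written $\sd$. A \emph{graph property} is a nonempty set $P$ of graphs. An edge is \emph{contingent} if it belongs to some but not all graphs in $P$.

A \emph{rule for $P$} with $n\geq1$ agents is a map $F:P^n\to P$, whose arguments $\prof{E}=(E_1,\dots,E_n)$ are called \emph{profiles}. Collective rationality with respect to $P$ is thus part of the definition. A statement about all rules for $P$ always refers to all finite $n$.

\subsection{Axioms and Rules}

\begin{definition}
A rule $F$ for $P$ is \textbf{independent of irrelevant edges (IIE)} if for every contingent edge $e$ there is a function $f_e:\{0,1\}^n\to\{0,1\}$ such that $e\in F(\prof{E})$ exactly when $f_e(y)=1$, where $y_i=1$ means $e\in E_i$. An IIE rule is
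\begin{enumerate}
\item[$(i)$] \textbf{Arrovian} if $f_e(1,\dots,1)=1$ (unanimity) and $f_e(0,\dots,0)=0$ (groundedness) for all contingent $e$;
\item[$(ii)$] \textbf{non-imposed} if $f_e$ is non-constant for all contingent $e$.
\end{enumerate}
\end{definition}

Rules in~\cite{EG} are defined on profiles of arbitrary graphs. This makes no difference here. On a contingent edge every $y\in\{0,1\}^n$ already arises from a profile in $P^n$. Conversely, an Arrovian rule in our sense extends to all profiles by using the $f_e$ and following agent~1 on the remaining edges.

\begin{definition}
Let $D$ be a nonempty set of contingent edges. A rule $F$ is \textbf{oligarchic on $D$} if there is a nonempty coalition $C$ such that $F(\prof{E})$ always agrees with $\bigcap_{i\in C}E_i$ on $D$. It is \textbf{dictatorial on $D$} if this holds with $|C|=1$. It is a \textbf{signed dictatorship on $D$} if there are an agent $i$ and a set $S\subseteq D$ such that $F(\prof{E})$ always agrees with $E_i\sd S$ on $D$.
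\end{definition}

We omit $D$ when it consists of all contingent edges. In that case the possible \emph{inversion sets} $S$ are exactly those with $E\sd S\in P$ for all $E\in P$. Every Arrovian rule is non-imposed, and an Arrovian signed dictatorship on $D$ has $S=\emptyset$.

\begin{example}[Difference rule]\label{ex:difference}
Let $P$ consist of the acyclic graphs, with $|V|\geq 2$. The rule $F(E_1,E_2)=E_1\setminus E_2$ is IIE and non-imposed. It returns the empty graph whenever the agents agree, so no inversion of its output makes it Arrovian.
\end{example}

\section{Impossibility Results}\label{sec:impossibility}

We first recall the Arrovian theorems (Section~\ref{sec:background}). We then prove two combinatorial lemmas (Section~\ref{sec:trees}), derive the impossibility theorems from them (Section~\ref{sec:transfer}), and consider rules that do impose some edges (Section~\ref{sec:imposed}).

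\subsection{Background: The Arrovian Theorems}\label{sec:background}

A \emph{restriction} of $P$ is a set of the form $\{E\in P : S^+\subseteq E,\ S^-\cap E=\emptyset\}$. Say that $P$ is \emph{$xy/zw$-contagious} if, in some restriction, every graph containing $(x,y)$ contains $(z,w)$, some graph contains $(x,y)$, and some graph lacks $(z,w)$.

\begin{definition}[after \cite{EG}]\label{def:meta}
$P$ is \textbf{contagious} if one of the following holds for all distinct $x,y,z$: it is $xy/yz$-contagious; it is $xy/zx$-contagious; it is both $xy/xz$- and $xy/zy$-contagious. When $|V|=3$, the first two alternatives also require $xy/yx$-contagiousness.

$P$ is \textbf{implicative} if some restriction shows, on some three distinct nonreflexive edges, the patterns $000$, $100$, $010$, $101$, $111$ but not $110$. It is \textbf{disjunctive} if some restriction shows, on some two distinct nonreflexive edges, the patterns $10$ and $01$ but not $00$.\footnote{We have made explicit two things that the proofs in \cite{EG} use: the witnessing edges are nonreflexive, and contagion passes from $(x,y)$ to $(y,x)$. For $|V|\geq4$, the first two alternatives give the latter along the chain $(x,y),(y,z),(z,w),(w,y),(y,x)$, read forwards or backwards.}
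\end{definition}

If $P$ is contagious and $|V|\geq 3$, then all edges in $R$ are contingent.

\begin{theorem}[Endriss and Grandi \cite{EG}]\label{thm:EG}
Let $|V|\geq3$ and let $P$ be contagious and implicative. Then every Arrovian rule for $P$ is oligarchic on $R$. If $P$ is also disjunctive, every such rule is dictatorial on $R$.
\end{theorem}

The general criterion is phrased in terms of \emph{literals}. Each contingent edge $e$ has a positive literal $e$, satisfied by the graphs containing it, and a negative literal $\neg e$, satisfied by the others. A set of literals on distinct edges is \emph{critical} if no graph in $P$ satisfies all of its members and it is minimal in this respect. Critical sets have at least two members. A graph that agrees with the members of $P$ on the non-contingent edges belongs to $P$ exactly when it satisfies no critical set.

Write $\ell\to\ell'$ if $\ell$ and $\neg\ell'$ are distinct members of a critical set, and let $\reach$ be the reflexive and transitive closure of $\to$. Note that $\ell\to\ell'$ is equivalent to $\neg\ell'\to\neg\ell$. The property $P$ is \emph{totally blocked} if $\ell\reach\ell'$ for all literals $\ell,\ell'$. It is \emph{affine} if it is closed under $E_1\sd E_2\sd E_3$.

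\begin{theorem}[Dokow and Holzman \cite{DH10}]\label{thm:DH}
Let $|P|\geq2$. Every Arrovian rule for $P$ is dictatorial if and only if $P$ is totally blocked and not affine.
\end{theorem}

\subsection{Counting Outcomes and Composing Committees}\label{sec:trees}

Our first lemma says that a non-imposed rule has at least as many outcomes as there are ballots. For set difference this is the inequality of Marica and Sch\"onheim~\cite{MS}. For one function used in all coordinates it is due to Daykin and Lov\'asz~\cite{DaL}; see also Ahlswede and Daykin~\cite{AD}. We need to let the function vary with the coordinate, and the standard induction for such inequalities allows this.

\begin{lemma}[Counting Lemma]\label{lem:counting}
Let $J$ be a finite set, and let $\Phi:(\{0,1\}^J)^n\to\{0,1\}^J$ act in each coordinate $j$ by a non-constant function $f_j:\{0,1\}^n\to\{0,1\}$. Then $|\Phi(A^n)|\geq|A|$ for every $A\subseteq\{0,1\}^J$. In particular, $\Phi(A^n)\subseteq A$ implies $\Phi(A^n)=A$.
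\end{lemma}

\begin{proof}
We use induction on $|J|$, the case $J=\emptyset$ being trivial. Fix $j\in J$. For $X\subseteq\{0,1\}^J$, let $X'$ be the set of vectors on $J\setminus\{j\}$ with at least one extension in $X$, and $X''$ the set of those with both extensions in $X$. Then $|X|=|X'|+|X''|$.

Let $B=\Phi(A^n)$ and let $\Psi$ be the action of $\Phi$ on $J\setminus\{j\}$. Clearly $\Psi((A')^n)\subseteq B'$. Any $n$ vectors from $A''$ can be extended within $A$ by arbitrary values in coordinate $j$. As $f_j$ takes both values, $\Psi((A'')^n)\subseteq B''$. By induction, $|B|=|B'|+|B''|\geq|A'|+|A''|=|A|$.
\end{proof}

An \emph{$n$-tree} $T$ is either a single leaf or a tuple $(T_1,\dots,T_n)$ of $n$-trees; all trees are finite. Given $f:\{0,1\}^n\to\{0,1\}$, define a function $f^T$ with one variable for each leaf. For a single leaf it is the identity. Otherwise
\[f^T(z_1,\dots,z_n)=f\bigl(f^{T_1}(z_1),\dots,f^{T_n}(z_n)\bigr),\]
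where $z_i$ lists the variables of $T_i$. These lists are disjoint, so by induction $f^T$ is non-constant whenever $f$ is.

The same recursion turns an IIE rule $F$ for $P$ into an IIE rule $F^T$ for $P$. Its agents are the leaves, and its edge functions are the $f_e^T$. Each inner node can be thought of as a committee that applies $F$ to the reports of its subcommittees.

\begin{lemma}[Tree Lemma]\label{lem:tree}
For every $n\geq1$ there is an $n$-tree $T=(T_1,\dots,T_n)$ such that $f^T(0,\dots,0)=0$ and $f^T(1,\dots,1)=1$ for every non-constant $f:\{0,1\}^n\to\{0,1\}$. Hence $F^T$ is Arrovian for every non-imposed IIE rule $F$ with $n$ agents.
\end{lemma}

\begin{proof}
Let $J$ consist of all pairs $(f,b)$ with $f$ a non-constant function of $n$ variables and $b\in\{0,1\}$. For each $n$-tree $T$ define $d_T\in\{0,1\}^J$ by $d_T(f,b)=f^T(b,\dots,b)$, and let $A$ be the set of all these vectors. Let $\Phi$ act by $f$ in coordinate $(f,b)$. Then
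\[\Phi(d_{T_1},\dots,d_{T_n})=d_{(T_1,\dots,T_n)},\]
so $\Phi(A^n)\subseteq A$. By Lemma~\ref{lem:counting}, $\Phi(A^n)=A$. The vector of the single leaf, $(f,b)\mapsto b$, belongs to $A$. It therefore equals $d_{(T_1,\dots,T_n)}$ for some trees $T_1,\dots,T_n$.
\end{proof}

For the rule of Example~\ref{ex:difference}, the composition $E_1\setminus(E_2\setminus E_3)$ is already Arrovian. The point of the lemma is that one tree works for all edges at once, however differently they are treated.

\subsection{Impossibility Theorems under Non-Imposition}\label{sec:transfer}

We can now prove our main result.

\begin{theorem}[Transfer Theorem]\label{thm:transfer}
Let $P$ be any graph property and $D$ a nonempty set of contingent edges.
\begin{enumerate}
\item[$(a)$] Every Arrovian rule for $P$ is dictatorial on $D$ if and only if every non-imposed IIE rule for $P$ is a signed dictatorship on $D$.
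\item[$(b)$] Every Arrovian rule for $P$ is oligarchic on $D$ if and only if every non-imposed IIE rule for $P$ is oligarchic on $D$ or a signed dictatorship on $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications from right to left hold because an Arrovian signed dictatorship on $D$ is dictatorial on $D$.

For the converses, let $F$ be a non-imposed IIE rule with $n$ agents and take $T=(T_1,\dots,T_n)$ from Lemma~\ref{lem:tree}. Then $F^T$ is Arrovian, so it is oligarchic on $D$ for some nonempty set $C$ of leaves. In case $(a)$ we have $|C|=1$. Let $C_i$ be the set of leaves of $T_i$ that lie in $C$, and let $C^\star=\{i:C_i\neq\emptyset\}$.

Fix $e\in D$ and write $f=f_e$, $h_i=f^{T_i}$, and $a_i=h_i(1,\dots,1)$. We have
\begin{equation}\label{eq:one}
f\bigl(h_1(z_1),\dots,h_n(z_n)\bigr)=1\iff z_i\text{ is $1$ throughout $C_i$ for all }i\in C^\star.
\end{equation}
Let $i\in C^\star$ and set all variables outside $T_i$ to $1$. By~\eqref{eq:one}, the function $b\mapsto f(a_1,\dots,a_{i-1},b,a_{i+1},\dots,a_n)$ is $1$ at $a_i$ and $0$ at $h_i(0,\dots,0)$. So it is $1$ only at $a_i$, and~\eqref{eq:one} gives
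\begin{equation}\label{eq:two}
h_i(z_i)=a_i\iff z_i\text{ is $1$ throughout }C_i .
\end{equation}
The functions $h_1,\dots,h_n$ are non-constant and have disjoint variables. Thus \eqref{eq:one} and~\eqref{eq:two} yield, for all $y\in\{0,1\}^n$,
\begin{equation}\label{eq:three}
f(y)=1\iff y_i=a_i\text{ for all }i\in C^\star.
\end{equation}
The set $C^\star$ does not depend on $e$. If $C^\star=\{i\}$, then each $f_e$ with $e\in D$ is $y_i$ or $1-y_i$, so $F$ is a signed dictatorship on $D$. This proves $(a)$.

For $(b)$ it remains to treat $|C^\star|\geq2$. We claim that $a_i=1$ for all $i\in C^\star$, so that by~\eqref{eq:three} the rule $F$ is oligarchic on $D$ with coalition $C^\star$. Suppose that $a_i=0$ for some $i\in C^\star$. Then $T_i$ is not a single leaf, so $h_i=f(g_1,\dots,g_n)$ for non-constant functions $g_r$ of disjoint variables. Choose an input $z$ at which $g_r$ equals $a_r$ for all $r\in C^\star$. By~\eqref{eq:three}, $h_i(z)=1$.

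Take distinct $j,k\in C^\star$. Obtain $z'$ from $z$ by changing only variables of $g_j$, so that its value flips. Obtain $z''$ in the same way using $g_k$. By~\eqref{eq:three}, $h_i(z')=h_i(z'')=0=a_i$. By~\eqref{eq:two}, both $z'$ and $z''$ are $1$ throughout $C_i$. Every variable has the same value in $z$ as in at least one of $z'$ and $z''$. Hence $z$ is also $1$ throughout $C_i$, and~\eqref{eq:two} gives $h_i(z)=0$, a contradiction.
\end{proof}

Applying this to Theorem~\ref{thm:EG} with $D=R$, and to Theorem~\ref{thm:DH} with $D$ the set of all contingent edges, gives the next two results.

\begin{theorem}[Oligarchy and Dictatorship under Non-Imposition]\label{thm:newEG}
Let $|V|\geq3$ and let $P$ be contagious and implicative. Then every non-imposed IIE rule for $P$ is oligarchic on $R$ or a signed dictatorship on $R$. If $P$ is also disjunctive, every such rule is a signed dictatorship on $R$.
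\end{theorem}

\begin{theorem}\label{thm:newDH}
Let $|P|\geq2$. Every non-imposed IIE rule for $P$ is a signed dictatorship if and only if $P$ is totally blocked and not affine.
\end{theorem}

The proof of Theorem~\ref{thm:transfer} never uses that edges are pairs of vertices. Theorems~\ref{thm:transfer} and~\ref{thm:newDH} therefore hold for any finite agenda of yes/no issues. For many oligarchic properties, inversions cannot occur at all.

\begin{corollary}\label{cor:nosigns}
Suppose that $|P|\geq2$, that $P$ is closed under intersection, and that every Arrovian rule for $P$ is oligarchic. Then every non-imposed IIE rule for $P$ is oligarchic.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:transfer} it suffices to show that any inversion set $S$ is empty. The map $\bigl((E_1\sd S)\cap(E_2\sd S)\bigr)\sd S$ is an Arrovian rule for $P$ that takes the union on $S$. It is oligarchic only if $S=\emptyset$.
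\end{proof}

\begin{example}[Sharpness]
Strict linear orders on $|V|\geq4$ vertices are contagious, implicative, and disjunctive. Reversing the order of agent~1 is a non-imposed IIE rule, so signs are needed in Theorem~\ref{thm:newEG}. Non-imposition is needed too, as in \cite{Wilson,Mossel}. Split $V$ into two parts of size at least two, always rank the first part above the second, and let a different agent order each part.
\end{example}

\subsection{A Variant for Rules with Imposed Edges}\label{sec:imposed}

The two lemmas also describe the rules that satisfy IIE alone. For a set $K$ of contingent edges, let $P_K=\{E\cap K:E\in P\}$. A \emph{distortion} of $P_K$ is a one-agent IIE rule for $P_K$. It keeps, inverts, inserts, or deletes each edge in a fixed manner. We show that, apart from its imposed edges, every IIE rule is an Arrovian rule in which each agent casts several distorted copies of her graph.

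\begin{theorem}[Representation Theorem]\label{thm:representation}
Let $F$ be any IIE rule for $P$. Let $K$ be the set of edges on which its outcome varies, and $I$ the set of edges it always accepts. Then the set of outcomes of $F$ is exactly $\{I\cup H:H\in P_K\}$. Moreover, there are an Arrovian rule $G$ for $P_K$ with some number $k$ of agents, distortions $u_1,\dots,u_k$ of $P_K$, and agents $i_1,\dots,i_k$ such that, for all profiles,
\[F(\prof{E})=I\cup G\bigl(u_1(E_{i_1}\cap K),\dots,u_k(E_{i_k}\cap K)\bigr).\]
\end{theorem}

\begin{proof}
Every profile over $P_K$ extends to a profile over $P$. So the functions $f_e$ with $e\in K$ define a non-imposed IIE rule $F_K$ for $P_K$, and $F(\prof{E})=I\cup F_K(E_1\cap K,\dots,E_n\cap K)$. By Lemma~\ref{lem:counting}, $F_K$ maps onto $P_K$. This is the first claim.

Take $T=(T_1,\dots,T_n)$ from Lemma~\ref{lem:tree} and let $G=F_K^T$. Encode a distortion by the truth tables of its edge functions, so that the distortions form a set $U\subseteq\{0,1\}^{K\times\{0,1\}}$. Fix $i$. Given one distortion $u_t$ for each leaf $t$ of $T_i$, the map $H\mapsto F_K^{T_i}((u_t(H))_t)$ is again a distortion. This operation on $U$ acts in coordinate $(e,b)$ by the non-constant function $f_e^{T_i}$, so by Lemma~\ref{lem:counting} it maps onto $U$. We can thus choose the $u_t$ so that the result is the identity. Do this for every $i$, and set $i_t=i$ for the leaves $t$ of $T_i$. Then $G((u_t(H_{i_t}))_t)=F_K(H_1,\dots,H_n)$ for all $H_1,\dots,H_n\in P_K$.
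\end{proof}

\section{Label-Invariant Graph Properties}\label{sec:invariant}

Call $P$ \emph{label-invariant} if it is closed under all permutations of $V$. All the common properties tabulated in~\cite{EG} are of this kind. After some preparation (Section~\ref{sec:winning}), we determine which such properties force dictatorship (Section~\ref{sec:characterisation}). We then simplify the answer for graphs whose loops are fixed (Section~\ref{sec:fixed}).

\subsection{Winning Coalitions and Symmetry}\label{sec:winning}

For an IIE rule and a literal $\ell$, let $\W_\ell$ be the family of coalitions $C$ such that the outcome satisfies $\ell$ when exactly the members of $C$ do. The following facts are standard~\cite{NP,DH10} and hold for any $P$.

\begin{lemma}\label{lem:literals}
$(i)$ For an Arrovian rule, $\ell\reach\ell'$ implies $\W_\ell\subseteq\W_{\ell'}$.

$(ii)$ Let $\Lambda$ be a set of literals closed under following $\to$. Define $F_\Lambda(E_1,E_2)$ edge by edge: follow agent~1 if the literal she satisfies lies in $\Lambda$, and agent~2 otherwise. Then $F_\Lambda$ is an Arrovian rule for $P$.
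\end{lemma}

\begin{proof}
$(i)$ Let $\ell$ and $\neg\ell'$ be distinct members of a critical set $Z$, and let $C\in\W_\ell$. Let $C$ report a graph satisfying $Z\setminus\{\neg\ell'\}$, and the other agents one satisfying $Z\setminus\{\ell\}$. Both $\ell$ and $\ell'$ are then satisfied by exactly the members of $C$. The outcome satisfies $Z\setminus\{\neg\ell'\}$ and hence $\ell'$. So $C\in\W_{\ell'}$.

$(ii)$ Suppose the outcome satisfies a critical set $Z$. Each member of $Z$ is satisfied by some agent, and neither agent satisfies all of them. So some $\ell\in Z$ is satisfied only by agent~1, and some $\ell'\in Z$ only by agent~2. Then $\ell\in\Lambda$ and $\neg\ell'\notin\Lambda$, although $\ell\to\neg\ell'$.
\end{proof}

Literals on edges in $R$ will be called \emph{$R$-literals}. A \emph{row} consists of the edges in $R$ with a given source, a \emph{column} of those with a given target, and a \emph{pair} is a set $\{(x,y),(y,x)\}\subseteq R$.

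\begin{lemma}[Symmetry Lemma]\label{lem:symmetry}
$(i)$ If $P$ is label-invariant, then $\reach$ is symmetric on the positive $R$-literals, and also on the negative $R$-literals.

$(ii)$ For $|V|\geq5$, a partition of $R$ that has at least two classes and is invariant under all permutations of $V$ is the partition into singletons, pairs, rows, or columns.
\end{lemma}

\begin{proof}
$(i)$ Let $\ell\reach\ell'$ be $R$-literals of the same sign, so that $\ell'=\pi(\ell)$ for a permutation $\pi$. Then $\pi(\ell)\reach\pi^2(\ell)\reach\cdots$, and this sequence returns to $\ell$.

$(ii)$ Two distinct edges in $R$ stand in one of five positions. They are reverses of each other, share their source, share their target, are consecutive (like $(x,y)$ and $(y,z)$ with $z\neq x$), or have no vertex in common. By invariance, the position determines whether they are equivalent. If disjoint edges are equivalent then all edges are, because any two edges that meet are both disjoint from a third. If consecutive edges are equivalent then so are disjoint ones, via $(x,y),(y,z),(z,w)$. Any two of the first three positions combine to give equivalent consecutive edges. So the equivalence includes at most one position, and it is one of the first three.
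\end{proof}

\subsection{A Complete Characterisation}\label{sec:characterisation}

A \emph{block} is a set $B\subseteq V\times V$ with $\emptyset\neq B\cap R\neq R$ that every permutation of $V$ maps either to itself or to a set disjoint from it. Examples are $\{x\}\times V$ and $V\times\{x\}$.

\begin{definition}
The \textbf{basic operations} are $E_1\cap E_2$, $E_1\cup E_2$, the edgewise majority of three graphs, $E_1\sd E_2\sd E_3$, and the \textbf{splices} $(E_1\cap B)\cup(E_2\setminus B)$ along blocks $B$. A \textbf{test rule} applies a basic operation on $R$. On the loops it does one of four things: it applies the same operation, takes the intersection, takes the union, or copies agent~1.
\end{definition}

We will use one fact from Post's classification of Boolean clones~\cite{Post}. Suppose that $f$ commutes with negation, satisfies $f(0,\dots,0)=0$, and is not a projection. Then ternary majority or ternary parity can be composed from $f$ and projections.

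\begin{theorem}[Classification Theorem]\label{thm:classification}
Let $|V|\geq3$, and let $P$ be a label-invariant property whose nonreflexive edges are contingent. The following are equivalent:
\begin{enumerate}
\item[$(i)$] every non-imposed IIE rule for $P$ is a signed dictatorship on $R$;
\item[$(ii)$] every Arrovian rule for $P$ is dictatorial on $R$;
\item[$(iii)$] $P$ is not closed under any test rule.
\end{enumerate}
For $|V|\geq5$, only the blocks $\{x\}\times V$ and $V\times\{x\}$ for one vertex $x$ are needed in $(iii)$. This leaves at most $24$ test rules.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:transfer} gives $(i)\Leftrightarrow(ii)$. A test rule that preserves $P$ is Arrovian and not dictatorial on $R$, so $(ii)\Rightarrow(iii)$. Now let $F$ be an Arrovian rule for $P$ that is not dictatorial on $R$. We find a test rule that preserves $P$.

\smallskip\noindent\emph{Step 1: Union and intersection.}
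Suppose that no positive $R$-literal reaches a negative one under $\reach$. Let $\Lambda$ be the set of literals reachable from positive $R$-literals. Then $F_\Lambda$ takes the union on $R$. As $\Lambda$ is invariant, $F_\Lambda$ treats all loops alike, by intersection, by union, or by copying one agent. Up to exchanging the agents, it is a test rule. If no negative $R$-literal reaches a positive one, we likewise obtain a test rule taking the intersection on $R$.

So assume that both kinds of path exist. By invariance, every $R$-literal then reaches an $R$-literal of the opposite sign. If $\ell\reach\ell'$ are $R$-literals of opposite signs, extend the path to an $R$-literal $\ell''$ with the sign of $\ell$. Lemma~\ref{lem:symmetry}$(i)$ gives $\ell''\reach\ell$, hence $\ell'\reach\ell$. Thus $\reach$ is symmetric on all $R$-literals.

\smallskip\noindent\emph{Step 2: The core.}
Call $\ell$ a \emph{core literal} if $\ell_1\reach\ell\reach\ell_2$ for some $R$-literals $\ell_1,\ell_2$. By Step~1, $\ell$ then also reaches $\ell_1$. So $\reach$ restricts to an equivalence relation $\sim$ on the core literals, and each class contains an $R$-literal. The core and $\sim$ are invariant under permutations and under negation. Hence the core literals are all the literals on a set $K$ of edges, where $K=R$ or $K=V\times V$. Furthermore,
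\begin{equation}\label{eq:core}
\ell\sim\neg\ell'\quad\text{for distinct core literals $\ell,\ell'$ of a critical set.}
\end{equation}
For a set $L$ of edges outside $K$, define the \emph{slice} $P^L=\{H\subseteq K:H\cup L\in P\}$. A nonempty slice is obtained by forbidding the core parts of those critical sets whose other literals are satisfied by $L$.

\smallskip\noindent\emph{Step 3: Some basic operation, applied within $K$, preserves all slices.}
Every core literal is equivalent to an $R$-literal, and permutations act transitively on $R$. So $\ell\sim\neg\ell$ holds for all core literals or for none.

Suppose it holds for none. If a critical set had three core literals, \eqref{eq:core} would give $\ell_1\sim\neg\ell_2\sim\ell_3\sim\neg\ell_1$. So all core parts have at most two members. If the majority of three graphs satisfies two literals, then one of the three graphs satisfies both. Hence majority preserves all slices.

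Suppose it holds for all. The classes of $\sim$ then partition $K$ into sets of edges, each meeting $R$. By~\eqref{eq:core}, the core part of a critical set lies within one of these sets. If there are at least two of them, each is a block, and splicing along it preserves all slices.

If there is only one class, Lemma~\ref{lem:literals}$(i)$ shows that $\W_\ell$ is the same for all core literals of our rule $F$. So $F$ uses one function $f$ on all of $K$, and $f$ commutes with negation because $\W_e=\W_{\neg e}$. It is not a projection, since $F$ is not dictatorial on $R$. As $F$ is Arrovian, it returns $L$ outside $K$ whenever all agents report $L$ there. So $f$ preserves every slice. By Post's result, majority preserves all slices or parity does.

\smallskip\noindent\emph{Step 4: The loops.}
If $K=V\times V$, the only slice is $P$ and we are done. Let $K=R$. If no critical set contains both a loop literal and an $R$-literal, all nonempty slices coincide, and we copy the loops of agent~1.

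Otherwise some critical set contains both. We may assume that its loop literal is positive, since inverting all loops in all graphs just exchanges intersection and union on the loops. By invariance, every positive loop literal reaches an $R$-literal, and so every negative loop literal is reached from one. Loop literals are not in the core. Hence a negative loop literal has no arrow to an $R$-literal or to a positive loop literal. This means that if a critical set contains a negative loop literal, then all its other members are positive loop literals.

Take a profile over $P$ with loop sets $L_i$, and let $L=\bigcap_iL_i$. We claim that $E_i\cap R\in P^L$ for each $i$. If not, $(E_i\cap R)\cup L$ satisfies a critical set $Z$. If $Z$ has no negative loop literal, then $E_i$ satisfies $Z$, because $L\subseteq L_i$. If $Z$ contains $\neg p$ for a loop $p$, choose $j$ with $p\notin L_j$. The other members of $Z$ are loops in $L\subseteq L_j$, so $E_j$ satisfies $Z$. Both cases are impossible, which proves the claim. Therefore the operation of Step~3, combined with intersection on the loops, preserves $P$.

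\smallskip\noindent\emph{Step 5: Five or more vertices.}
Splices arose only from the partition of $K$ in Step~3. By Lemma~\ref{lem:symmetry}$(ii)$, it divides $R$ into singletons, pairs, rows, or columns. A class containing the loop $(x,x)$ is fixed by all permutations that fix $x$, so it meets $R$ in the row or the column of $x$. Hence the classes are the sets $(\{x\}\times V)\cap K$, or the sets $(V\times\{x\})\cap K$, or all have at most two edges. In the last case core parts have at most two members, and we use majority instead of a splice. By invariance, the choice of $x$ is immaterial.
\end{proof}

\subsection{Reflexive and Irreflexive Graphs}\label{sec:fixed}

Say that $P$ has \emph{fixed loops} if its graphs are all reflexive or all irreflexive. Such a property is a \emph{degree condition} if, for some set $M$ of integers, it consists of all graphs with these loops in which every out-degree lies in $M$, or of all those in which every in-degree lies in $M$.

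\begin{corollary}\label{cor:fixed}
Let $|V|\geq5$, and let $P$ be label-invariant with fixed loops and $|P|\geq2$. Some non-imposed IIE rule for $P$ fails to be a signed dictatorship if and only if $P$ is closed under intersection, closed under union, affine, or a degree condition.
\end{corollary}

\begin{proof}
The contingent edges are exactly those in $R$, so Theorem~\ref{thm:classification} applies and the treatment of loops is irrelevant. Closure under splicing along rows means that the rows can be chosen independently. By invariance, this says that $P$ is a condition on out-degrees. Columns correspond to in-degrees in the same way.

It remains to show that if $P$ is closed under majority, but not under intersection or union, then it is affine. No critical set $Z$ has three members $\ell_1,\ell_2,\ell_3$, since the majority of graphs satisfying the three sets $Z\setminus\{\ell_i\}$ would satisfy $Z$. So each arrow $\ell\to\ell'$ is an implication that holds throughout $P$. By Step~1 above, $\reach$ is symmetric. For every critical set $\{\ell,\neg\ell'\}$, the literals $\ell$ and $\ell'$ therefore have the same truth value in each graph of $P$. The same is then true in $E_1\sd E_2\sd E_3$ for $E_1,E_2,E_3\in P$, so this graph satisfies no critical set.
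\end{proof}

The meta-properties of Definition~\ref{def:meta} are thus not necessary for dictatorship. For example, being an irreflexive graph with exactly one edge is neither contagious nor implicative, yet it meets none of the four conditions of the corollary.

An oligarchy with two or more members preserves $P$ only if $P$ is closed under intersection. To decide when oligarchy is forced, it therefore remains to consider such properties. A \emph{local veto} is an operation $E_1\setminus(B\setminus E_2)$, where $B$ is a row, a column, or a pair.

\begin{theorem}\label{thm:oligarchic}
Let $|V|\geq5$, and let $P$ be label-invariant and closed under intersection, with fixed loops and $|P|\geq3$. Every non-imposed IIE rule for $P$ is oligarchic if and only if $P$ is not closed under any local veto.
\end{theorem}

\begin{proof}
A local veto that preserves $P$ is Arrovian and not oligarchic. Conversely, assume that no local veto preserves $P$. By Corollary~\ref{cor:nosigns} it suffices to show that each Arrovian rule $F$ is oligarchic.

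A critical set $Z$ cannot have two negative members $\ell,\ell'$, since the intersection of graphs satisfying $Z\setminus\{\ell\}$ and $Z\setminus\{\ell'\}$ would satisfy $Z$. So no arrow leads from a negative to a positive literal. By Lemma~\ref{lem:symmetry}$(i)$, $\reach$ on the positive literals defines an invariant partition of $R$. If it had two or more classes, some row, column, or pair $B$ would be a union of classes, by Lemma~\ref{lem:symmetry}$(ii)$. The set $\Lambda$ of all negative literals and all positive literals outside $B$ would then be closed under $\to$, and $F_\Lambda$ would be a local veto. So there is only one class. By Lemma~\ref{lem:literals}$(i)$, all positive literals have the same family $\W$.

If all critical sets with a negative member had size two, every edge of $R$ would imply every other, and $|P|\leq2$. So some critical set contains three literals $e_1,e_2,\neg e_3$. Let $Q$ consist of the graphs in $P$ that satisfy its remaining literals. Then $F$ maps $Q^n$ into $Q$. On $(e_1,e_2,e_3)$, the pattern $110$ does not occur in $Q$. The patterns $111$, $100$, $010$ occur by minimality, and $000$ occurs by intersection.

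We finish with a filter argument adapted from~\cite{EG}, using profiles over $Q$. Given $C_1,C_2\in\W$, let $C_1\cap C_2$, $C_1\setminus C_2$, $C_2\setminus C_1$, and the remaining agents report $111$, $100$, $010$, and $000$, respectively. The outcome contains $e_1$ and $e_2$, hence $e_3$. So $C_1\cap C_2\in\W$.

Next let $C\in\W$ and $C\subseteq C'$. If $101$ occurs in $Q$, let $C$, $C'\setminus C$, and the rest report $111$, $101$, and $100$. The outcome contains $e_1$ and $e_2$, hence $e_3$, whose supporters are $C'$. If $101$ does not occur, let them report $111$, $010$, and $000$. The outcome contains $e_1$ and $e_3$, hence $e_2$, whose supporters are $C'$. In both cases $C'\in\W$.

Since $\W$ contains the set of all agents but not $\emptyset$, it consists of the supersets of the nonempty coalition $\bigcap\W$. Thus $F$ is oligarchic.
\end{proof}

\section{Applications}\label{sec:applications}

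We illustrate the results in three settings considered in~\cite{EG}.

\subsection{Incomplete Preferences}

Preorders on three or more alternatives are contagious and implicative~\cite{EG}, and they are closed under intersection. By Theorem~\ref{thm:EG} and Corollary~\ref{cor:nosigns}, every non-imposed IIE rule for preorders is oligarchic. In this domain, unanimity and groundedness are therefore consequences of the weaker axioms.

\subsection{Undirected Networks}

Identify undirected graphs with symmetric irreflexive graphs. A class of these with at least two members is never a degree condition, because its rows (or columns) cannot be chosen independently. Only three closure conditions of Corollary~\ref{cor:fixed} remain.

\begin{corollary}
Let $|V|\geq5$. Let $P$ be a label-invariant class of undirected graphs that contains all graphs with at most one undirected edge and their complements, but not all undirected graphs. Then every non-imposed IIE rule for $P$ is a signed dictatorship.
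\end{corollary}

\begin{proof}
The graphs with at most one edge generate all undirected graphs under union, and also under threefold symmetric difference. Their complements do so under intersection. Apply Corollary~\ref{cor:fixed}.
\end{proof}

This covers perfect graphs, chordal graphs, interval graphs, and cographs. Corollary~\ref{cor:fixed} gives the same conclusion for spanning trees on five or more vertices. They are not closed under intersection or union, and the symmetric difference of three distinct stars is $K_{3,|V|-3}$, which has a cycle.

\subsection{Consensus Clustering}

Let $|V|\geq5$ and $3\leq k<|V|$, and let $P$ consist of the equivalence relations with exactly $k$ classes. Neither the intersection nor the union of two distinct members lies in $P$, and symmetry rules out a degree condition. To see that $P$ is not affine, fix three vertices and a partition of the others into $k-2$ classes. There are three ways to split the fixed vertices into two further classes, and the symmetric difference of the three resulting relations has only $k-1$ classes. By Corollary~\ref{cor:fixed}, every non-imposed IIE rule for clusterings with exactly $k$ clusters is a signed dictatorship.

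\section{Conclusion}\label{sec:conclusion}

We have shown that the dictatorship and oligarchy theorems for edgewise independent rules survive when unanimity and groundedness are replaced by non-imposition, with signed dictatorships as the only addition. The reason is that every non-imposed independent rule becomes Arrovian when composed with itself along a suitable tree. For label-invariant properties we have also replaced the sufficient conditions of~\cite{EG} for dictatorship by an explicit necessary and sufficient one.

Two questions remain open. Our proof of the Tree Lemma does not produce a small tree, and it would be interesting to know the least possible size. Also, the lemma depends on issues being two-valued: a function onto $\{0,1,2\}$ may send all of $\{0,1\}^n$ to $0$, and no composition repairs this. Rules that decide $(x,y)$ and $(y,x)$ together, as in Arrow's and Wilson's theorems for weak orders, or that decide a whole row at once, will therefore need a different argument.

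\end{document}
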